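\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Negative Signals in a Random Access G-Network:\\ Instability and the Worst-Case Loss of Stable Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slotted ALOHA network with $N$ buffered users, fixed transmission probabilities and i.i.d.\ arrival vectors is studied under negative signals, each of which deletes a packet and silences one slot. With two users, such signals never reduce the stable load. We show that with three or more users they can, and we determine by how much. A network that is stable without signals withstands every queue-aware signal rule at any fraction of its load below $1/\lceil N/2\rceil$. This constant is best possible for every $N$, even with independent Bernoulli arrivals, one infected user and an arbitrarily small fraction of deleted packets. For signals that ignore the queues, the worst-case loss factor lies between $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ when dependent batch arrivals are allowed, and is at least $\lfloor (N+1)/3\rfloor$ with independent batch arrivals. For three users it equals $2$, already with independent Bernoulli arrivals.
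\end{abstract}

\section{Introduction}
This work concerns the Random Access G-network of Dimitriou and Pappas \cite{DP}, a buffered ALOHA system in which virus attacks and malfunctions are represented by negative signals. A negative signal removes a packet from a queue and keeps all users silent for the slot. The exact stability region for two users is derived in \cite{DP}. In the numerical examples of that paper, the region widens as signals become more frequent, which is attributed to fewer collisions.

There is a simple reason to expect that negative signals are harmless to stability. A slot with a deletion removes at least one packet, whereas an ordinary slot removes at most one. Our goal is to find how far this harmlessness extends beyond two users. It fails for three users, and in general the stable load can drop by a factor of about $N/2$, but by no more.

\subsection{Related Work}
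\paragraph{G-Networks:}
Networks with negative customers were introduced by Gelenbe \cite{Gel}, and state-dependent signals were studied in \cite{HNT}. The model of \cite{DP} places signals on a collision channel. It also has triggering signals, which move packets between queues and are not considered here.

\paragraph{Stability of Random Access Networks:}
Without signals, the two-user stability region is due to Tsybakov and Mikhailov \cite{TM}. For more users, Rao and Ephremides \cite{RE} obtained inner bounds from dominant systems, and Szpankowski \cite{Szp} gave an exact but implicit criterion. Luo and Ephremides \cite{LE} derived inner and outer bounds by ranking the queues, and a mean-field approximation is given in \cite{BMP}. The closest earlier result to our sufficient condition is the linear condition of Kompalli and Mazumdar \cite[Proposition 3.1]{KM}, proved for networks without signals.

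\paragraph{Jamming and Non-Monotonicity:}
Contention resolution under external jamming is surveyed in \cite{BCGY}. Our attacker differs from a jammer, since it must clear a packet for every slot that it silences. It is known that reducing the work in a multiclass network can cause instability \cite{Dum}. ALOHA without signals is monotone in its arrivals, so the cause here is different. Our examples build on the bistability of ALOHA \cite{CH}: a short disturbance can start a long period of collisions.

\subsection{Contributions}
We measure the damage by the \emph{loss factor}, the worst-case factor by which the traffic of a stable network must be reduced in order to withstand negative signals. Signals are \emph{blind} if they are generated independently with fixed probabilities, as in \cite{DP}, and \emph{queue-aware} if they may depend on the queue lengths. We prove the following.
\begin{center}
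\begin{tabular}{lll}
\hline
Signals & Arrivals at different users & Loss factor\\
\hline
queue-aware & general, or independent Bernoulli & exactly $\lceil N/2\rceil$\\
blind, $N$ even & general & exactly $N/2$\\
blind, $N$ odd & general & between $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$\\
blind & independent batches & between $\lfloor (N+1)/3\rfloor$ and $\lceil N/2\rceil$\\
blind, $N=3,4$ & independent Bernoulli & exactly $2$\\
\hline
\end{tabular}
\end{center}
Here ``general'' means an arbitrary joint law with finite means, as allowed in \cite{DP}.

\subsubsection{A Guarantee against All Negative Signals}
We give a Lyapunov function showing that the linear condition of \cite{KM} remains sufficient under every queue-aware rule. We then show that a stable network violates this condition by a factor of at most $\lceil N/2\rceil$.

\subsubsection{Matching Examples}
Our main contribution is a family of stable networks that lose a factor linear in $N$ when a single user is infected. The fraction of packets deleted can be arbitrarily small, so a low loss rate does not certify that an attack is harmless. To our knowledge, it was not previously known that negative signals can destabilize this model at all.

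Section \ref{sec:model} describes the model, and Section \ref{sec:upper} proves the guarantee. The examples are built in Section \ref{sec:constr} and shown to be unstable under signals in Section \ref{sec:inst}. Section \ref{sec:num} gives a numerical instance, and Section \ref{sec:con} lists the cases left open.

\section{The Mathematical Model}\label{sec:model}
There are $N$ users with infinite first-in first-out buffers. Let $Q(n)\in\mathbb{Z}_+^N$ be the vector of queue lengths at the beginning of slot $n$. In each slot, user $i$ tosses an independent coin, which is \emph{on} with probability $\alpha_i\in(0,1)$ and \emph{off} with probability $\bar\alpha_i=1-\alpha_i$. The slot proceeds as follows.
\begin{enumerate}
\item Some users receive a negative signal. A signal at a non-empty user is \emph{effective} and deletes one of its packets. A signal at an empty user does nothing.
\item If some signal is effective, nobody transmits. Otherwise each non-empty user whose coin is on transmits. If exactly one user transmits, it \emph{succeeds} and its packet leaves.
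\item A vector $A(n)\in\mathbb{Z}_+^N$ of new packets arrives. These vectors are i.i.d., independent of the coins, and have finite mean $\lambda=(\lambda_1,\dots,\lambda_N)$.
\end{enumerate}
Under a \emph{queue-aware} rule, the set of signalled users is drawn from a law that depends on $Q(n)$, independently of the current coins and arrivals. A \emph{blind} rule is the special case in which each user $i$ is signalled independently with a fixed probability $s_i\in[0,1]$. For $N=2$, blind rules give the model of \cite{DP} with $l_1^-=l_2^-=1$. In all cases $Q(n)$ is a Markov chain.

\begin{definition}
The network is \emph{stable} if the empty state is positive recurrent, and \emph{unstable} otherwise.
\end{definition}

If $\Pr(A(0)=0)>0$, as in all networks considered below, the empty state is aperiodic and reachable from every state. Stability is then equivalent to convergence of the initially empty network to a proper limit law, which is the notion used in \cite{DP}. Users with $\lambda_i=0$ stay empty and can be added or removed freely.

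For $\theta\in(0,1]$, the \emph{$\theta$-thinning} of a network keeps each arriving packet independently with probability $\theta$. Thinning maps independent arrivals to independent arrivals, and Bernoulli arrivals to Bernoulli arrivals.

\begin{definition}
The \emph{loss factor} $L(N)$ is the supremum of $1/\theta$ over all $\theta\in(0,1]$ with the following property: some $N$-user network is stable without signals, while its $\theta$-thinning is unstable under some queue-aware rule. We set $L(N)=1$ if there is no such $\theta$. Allowing only blind rules defines $L_{\rm b}(N)$.
\end{definition}

We use a version of the construction of Loynes \cite{Loy} in which queues may be infinite. An infinite queue stays infinite and behaves as a non-empty one. The proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:loynes}
Consider a network without signals and a set $U_0$ of users. There are a deterministic set $U\supseteq U_0$ and a solution $(Q^*(n))_{n\in\mathbb{Z}}$ of the dynamics such that:
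\begin{enumerate}
\item $Q^*(n)$ is a fixed function of the coins and arrivals before slot $n$. In particular, it is stationary and ergodic jointly with them.
\item Almost surely, $Q_i^*(n)=\infty$ if and only if $i\in U$.
\item The probability $d_i$ that user $i$ succeeds in a slot satisfies $d_i=\lambda_i$ for $i\notin U$, and $d_i\le\lambda_i$ for $i\in U\setminus U_0$.
\end{enumerate}
If $U=\emptyset$, the network is stable, and it remains stable when the arrivals of any users are thinned.
\end{lemma}

\section{Stability Conditions under Negative Signals}\label{sec:upper}
For a given numbering of the users, put
\[
u_i=\frac{\alpha_i}{\bar\alpha_i},\qquad r_i=\frac{\lambda_i}{u_i},\qquad \beta_k=\prod_{j>k}\bar\alpha_j\quad(0\le k\le N),\qquad
\Phi(\lambda)=\max_i r_i+\sum_{j=1}^N\frac{\lambda_j}{\beta_j}.
\]
When $r_1\le\dots\le r_N$, the condition $\Phi(\lambda)<1$ is the last of the inequalities in \cite[Proposition 3.1]{KM}.

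\begin{theorem}[Immunity]\label{thm:immune}
If $\Phi(\lambda)<1$, the network is stable under every queue-aware rule.
\end{theorem}

\begin{proof}
For $\kappa>0$, let
\[
V(x)=\sum_j\frac{x_j}{\beta_j}+\frac1\kappa\log\sum_j e^{\kappa x_j/u_j}.
\]
Fix a state $x$, and let $S$ be its set of non-empty users. Let $p$ be the probability that no signal is effective, and put $\pi=p\prod_{i\in S}\bar\alpha_i$. User $j\in S$ succeeds with probability $u_j\pi$. Let $D_j\in\{0,1\}$ be the number of packets that $j$ loses in the slot, by success or deletion. Since $\beta_j\le1$,
\begin{equation}\label{eq:first}
\E\sum_j\frac{D_j}{\beta_j}\ge 1-p+\sum_{j\in S}\frac{u_j\pi}{\beta_j}
\ge 1-p+p\sum_{j\in S}\alpha_j\prod_{i\in S,\,i<j}\bar\alpha_i=1-\pi .
\end{equation}

Now consider $h(z)=\kappa^{-1}\log\sum_je^{\kappa z_j}$ at $z_j=x_j/u_j$. Its gradient $\omega$ is a probability vector, and its Hessian form at any point is at most $\kappa\|y\|_\infty^2$ in direction $y$. Hence
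\[
h(z+y)-h(z)\le\sum_j\omega_jy_j+\min\{\kappa\|y\|_\infty^2,\,2\|y\|_\infty\}.
\]
Take $y_j=(A_j-D_j)/u_j$. Since $|y_j|\le(A_j+1)/u_j$, dominated convergence bounds the mean of the last term by a number $e(\kappa)$, independent of $x$, that tends to $0$ with $\kappa$. Moreover,
\[
\E\sum_j\omega_jy_j\le\max_ir_i-\pi\sum_{j\in S}\omega_j\le\max_ir_i-\pi+N\exp\Big(-\kappa\max_j\frac{x_j}{u_j}\Big).
\]
When this is combined with \eqref{eq:first}, the terms in $\pi$ cancel. The drift of $V$ at $x$ is therefore at most
\[
\Phi(\lambda)-1+e(\kappa)+N\exp\Big(-\kappa\max_j\frac{x_j}{u_j}\Big).
\]
For small $\kappa$, this is bounded above everywhere and is below a negative constant outside a finite set. Also $\sum_j\lambda_j\le\Phi(\lambda)<1$, so $\Pr(A(0)=0)>0$ and the empty state is reachable from every state. Foster's criterion completes the proof.
\end{proof}

The next necessary condition is essentially the outer bound of Luo and Ephremides \cite{LE}, and the ordering is their stability rank. We include a proof that covers dependent batch arrivals.

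\begin{lemma}\label{lem:nec}
Suppose that $0<r_1\le\dots\le r_N$ and that the network is stable without signals. Then
\begin{equation}\label{eq:nec}
r_k+\sum_{j<k}\lambda_j\le\beta_{k-1},\qquad k=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:nec} fails for some $k$, and choose $\varphi<1$ with $\varphi(r_k+\sum_{j<k}\lambda_j)>\beta_{k-1}$. Apply Lemma \ref{lem:loynes} to the $\varphi$-thinning, with $U_0=\{k,\dots,N\}$. Let $\pi$ be the probability that nobody transmits in a slot. Then $d_i=u_i\pi$ for $i\in U$.

We claim that $\pi\le\varphi r_i$ for all $i\in U$. If $U\ne U_0$, this holds on $U\setminus U_0$ by Lemma \ref{lem:loynes}, and then on $U_0$ by the ordering. If $U=U_0$, consider the event that the coins of $U_0$ are all off. It contains the event that nobody transmits, and each event that a user $j<k$ succeeds. These are disjoint, so $\pi+\varphi\sum_{j<k}\lambda_j\le\beta_{k-1}$, and $\pi<\varphi r_k$. This proves the claim. It follows that $d_i<\lambda_i$ for all $i\in U$.

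For $i\in U$, let $X_i(n)$ be the number of unthinned arrivals at $i$ in slots $0,\dots,n-1$, minus the number of successes of $i$ in $Q^*$ in those slots. By the ergodic theorem, $X_i(n)\to\infty$. So for large $R$, the following event has positive probability: $Q_j^*(0)\le R$ for all $j\notin U$, and $R+X_i(n)>0$ for all $i\in U$ and $n\ge0$.

Run the original network with the same coins and the unthinned arrivals, from any state whose coordinates are all at least $R$. On the above event, induction on $n$ gives
\[
Q_j(n)\ge Q^*_j(n)\quad(j\notin U),\qquad Q_i(n)\ge R+X_i(n)\quad(i\in U).
\]
Indeed, these inequalities imply that each user that is non-empty in $Q^*(n)$ is non-empty in $Q(n)$. Such a user then succeeds in $Q$ only if it succeeds in $Q^*$. Thus, with positive probability, $Q$ never empties. Some such initial state is reachable from the empty state, because all $\lambda_i>0$ and all coins may be off. This contradicts stability.
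\end{proof}

\begin{theorem}[Guaranteed Load]\label{thm:upper}
Suppose that an $N$-user network with arrival rates $\lambda$ is stable without signals, and let $\theta<1/\lceil N/2\rceil$. With the same transmission probabilities, the network is stable for every arrival law with mean $\theta\lambda$ and every queue-aware rule.
\end{theorem}

\begin{proof}
Remove the users with $\lambda_i=0$, which does not increase $N$, and order the others as in Lemma \ref{lem:nec}. Put $w_k=\lambda_k/\beta_k$ and $w_0=0$. Dividing \eqref{eq:nec} by $\beta_{k-1}$ gives
\begin{equation}\label{eq:pair}
\frac{w_k}{\alpha_k}+w_{k-1}\le1,\qquad k=1,\dots,N.
\end{equation}
Since $r_N+w_N=w_N/\alpha_N$, we have $\Phi(\lambda)=w_N/\alpha_N+\sum_{k<N}w_k$. Summing \eqref{eq:pair} over $k=N,N-2,\dots$ yields $\Phi(\lambda)\le\lceil N/2\rceil$. Hence $\Phi(\theta\lambda)=\theta\Phi(\lambda)<1$, and Theorem \ref{thm:immune} applies.
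\end{proof}

\begin{remark}
For $N=2$, the set $\{\Phi<1\}$, with users ordered by $r_i$, is the classical region of \cite{TM}, so negative signals never shrink it. For any $N$, if $\lambda_i<\alpha_i\prod_{j\ne i}\bar\alpha_j$ for all $i$, then $\max_ir_i<\beta_0$ and $\sum_j\lambda_j/\beta_j<1-\beta_0$. Such a network is also immune.
\end{remark}

\begin{remark}\label{rem:alpha}
By \eqref{eq:pair}, $w_k\le\alpha_k$. So $\lceil N/2\rceil$ can be replaced by $1+\sum_i\alpha_i$ in Theorem \ref{thm:upper}. A loss linear in $N$ therefore requires that a constant fraction of the users transmit with probability bounded away from zero.
\end{remark}

\section{The Extremal Networks and Preliminary Analysis}\label{sec:constr}
This section and the next prove our main result.

\begin{theorem}[Destabilization]\label{thm:lower}
Let $K\ge1$, $\theta\in(\frac1{K+1},1]$ and $\zeta>0$. In each of the following cases, there is a network with bounded arrivals that is stable without signals, but whose $\theta$-thinning is unstable under a rule that signals only one user.
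\begin{enumerate}
\item[(a)] $N=2K+1$, the arrivals are independent Bernoulli, and the rule is queue-aware.
\item[(b)] $N=2K+2$, the arrivals may be dependent batches, and the rule is blind.
\item[(c)] $N=3K+2$, the arrivals are independent batches, and the rule is blind.
\end{enumerate}
In each case, the fraction of arriving packets that are deleted has limit superior at most $\zeta$ almost surely.
\end{theorem}

The network has $K$ \emph{victims}, each with one or two \emph{helpers}. Without signals, a victim's packets nearly always leave before its helpers are all backlogged, and they use almost no channel time. A short silence lets the helpers and the other competitors collect packets. The victim is then caught in a long run of collisions, and it occupies a fraction of about $\theta$ of the slots. The victims work on different time scales, so these fractions add up. One more user needs a further fraction $\theta$, which is not available when $(K+1)\theta>1$.

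\subsection{The construction}
Choose $\varepsilon\in(0,\frac12)$, put $\rho=1-\varepsilon$, and choose $\eta>0$, so that
\begin{equation}\label{eq:const}
(K+1)\theta\rho^4>1,\qquad 2K(K+1)\eta<\min\{\varepsilon^{K+1},\zeta\}.
\end{equation}
Let $m=1$ in cases (a) and (b), and $m=2$ in case (c). The network depends on numbers $\eta>\delta_1>\dots>\delta_K>0$ and has the following users.
\begin{itemize}
\item A user $T$, with $\alpha_T=\rho$ and Bernoulli arrivals of rate $\lambda_T=\rho^3$.
\item Levels $\ell=1,\dots,K$. Level $\ell$ consists of a victim $v_\ell$ and $m$ helpers, all with transmission probability $1-\delta_\ell$. Each helper has Bernoulli arrivals of rate $\delta_\ell^{m-1/2}$. Let $G_\ell$ consist of $T$, all users of levels $1,\dots,\ell-1$, and the helpers of level $\ell$. Put
\[
b_\ell=\varepsilon\prod_{k<\ell}\delta_k^{m+1},\qquad
\gamma_\ell=\prod_{j\in G_\ell}\bar\alpha_j=b_\ell\delta_\ell^m,\qquad
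\lambda_{v_\ell}=\rho^2(1-\delta_\ell)\gamma_\ell .
\]
In each slot, $v_\ell$ receives a batch of $M_\ell$ packets with probability $\lambda_{v_\ell}/M_\ell$. Here $M_\ell=1$ in cases (a) and (b), and $M_\ell=\lceil\delta_\ell^{-1.7}\rceil$ in case (c).
\item In cases (b) and (c) only, a user $J$ with $\alpha_J=\varepsilon$. For each $\ell$, it receives \emph{$\ell$-bursts} of $B_\ell=\lceil\delta_\ell^{0.4-m}\rceil$ packets. In case (b), an $\ell$-burst arrives exactly when $v_\ell$ receives a packet. In case (c), it arrives with probability $\delta_\ell^{1.65}$ in each slot.
\end{itemize}
Apart from the stated dependence in case (b), all arrival streams are independent. Conditions on $J$ are to be ignored in case (a).

We choose $\delta_1,\delta_2,\dots$ in this order, each sufficiently small given the earlier ones. When working on level $\ell$ we often drop the index $\ell$. Asymptotic estimates in $\delta$ refer to $\delta=\delta_\ell\to0$ with the earlier levels fixed, and are uniform in the later levels. For example, the $\ell$-bursts contribute $O(\delta^{0.4})$ to $\lambda_J$ in case (b), and $O(\delta^{0.05})$ in case (c). We may therefore assume that $\lambda_J\le K\eta$.

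\subsection{Stability without signals}
A level is \emph{full} in a slot if all its users are non-empty at the beginning of that slot. Put $c=b_\ell/4$, which does not depend on $\delta_\ell$.

\begin{lemma}\label{lem:isolated}
In the network without signals, suppose that levels $\ell,\dots,K$ are empty at the beginning of slot $0$. The other queues are arbitrary and may be infinite. Condition on $v_\ell$ receiving a batch in slot $0$. Then, with probability at least $1-\eta$, the whole batch leaves within a fixed number $\tau$ of slots, during which level $\ell$ is never full.
\end{lemma}

\begin{proof}
Let $\tau=\lceil\delta^{-1/4}\rceil$ if $m=1$, and $\tau=\lceil\delta^{-1.8}\rceil$ if $m=2$. Once $\delta_\ell$ is fixed, we take $\delta_{\ell+1},\dots,\delta_K$ so small that, with probability at least $1-\eta/2$, the later levels receive nothing in slots $0,\dots,\tau$. It suffices to find further events, of probability tending to $1$ as $\delta\to0$, that together with this one imply the conclusion.

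An \emph{opportunity for $v$} is a slot in which the coin of $v$ is on and the coins of $T$, $J$ and the earlier levels are off. An \emph{opportunity for a helper} is a slot in which its coin is on and the coins of $v$, $T$, $J$ and the earlier levels are off. These have probabilities at least $c$ and $c\delta$, respectively.

Let $m=1$. With probability tending to $1$, the helper receives nothing in slots $0,\dots,\tau$, and $v$ has an opportunity in slots $1,\dots,\tau$. This suffices.

Let $m=2$, and put $g=\lceil\delta^{-1.1}\rceil$. Each of the following events has probability tending to $1$.
\begin{enumerate}
\item Any two packets that arrive at the helpers in slots $0,\dots,\tau$ arrive more than $g$ slots apart. The failure probability is $O(\tau g\delta^3)=O(\delta^{0.1})$.
\item Each helper has an opportunity in every $g$ consecutive slots among $1,\dots,\tau+g$. The failure probability is at most $2(\tau+1)(1-c\delta)^g$.
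\item The helpers receive at most $\delta^{-0.4}$ packets in slots $0,\dots,\tau$. The mean number is $O(\delta^{-0.3})$.
\item The victim has at least $c\tau/2$ opportunities in slots $1,\dots,\tau$.
\end{enumerate}
By the first two events, each helper packet leaves within $g$ slots, before the next one arrives. So the level is never full. By the third, some helper is non-empty in only $O(\delta^{-1.5})$ of the slots. The victim thus has at least $c\tau/2-O(\delta^{-1.5})\ge M$ opportunities at which both helpers are empty, and the batch leaves.
\end{proof}

\begin{lemma}\label{lem:stable}
In all three cases, the network is stable without signals.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:loynes} with $U_0=\emptyset$, so that $d_i\le\lambda_i$ for all $i$. We show that $U=\emptyset$. Let $f_\ell$ be the probability that some user of levels $\ell,\dots,K$ is non-empty in $Q^*(0)$, and let $f_{K+1}=0$. Write
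\[
f_\ell=f_{\ell+1}+p+p',
\]
where $p$ is the probability that the later levels are empty and level $\ell$ is full, and $p'$ is the probability that they are empty and level $\ell$ is neither full nor empty.

In a state counted by $p'$, some user of level $\ell$ succeeds with probability at least $c\delta^{m-1}$. Hence
\[
p'\le\frac{\lambda_v+m\delta^{m-1/2}}{c\delta^{m-1}}=O(\delta^{1/2}),
\]
and we may assume that $p'\le\eta$.

Arrivals in a slot are independent of the state at its beginning. By Lemma \ref{lem:isolated} and stationarity, the rate at which $v$ succeeds while its level is not full is therefore at least $\lambda_v(1-f_\ell)(1-\eta)$. In a state counted by $p$, it succeeds with probability at least $\rho(1-\delta)\gamma=\lambda_v/\rho$. Since $d_v\le\lambda_v$,
\[
p/\rho+(1-f_\ell)(1-\eta)\le1,
\]
so $p\le\rho f_\ell+\eta$. We conclude that $\varepsilon f_\ell\le f_{\ell+1}+2\eta$. By \eqref{eq:const}, $f_1\le2K\eta\varepsilon^{-K}<\varepsilon$.

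In particular, no user of any level is in $U$. If $T\in U$, then $d_T\ge\alpha_T\rho(1-f_1)>\rho^3=\lambda_T$. If $J\in U$, then $d_J\ge\alpha_J\bar\alpha_T(1-f_1)>\varepsilon^2/2>\lambda_J$. Both are impossible, so $U=\emptyset$.
\end{proof}

\section{The Infected Network: Instability Analysis}\label{sec:inst}
We now thin the arrivals by $\theta$ and add signals. Let $a_j$ be the probability that user $j$ receives at least one packet in a slot after thinning. For $j\in G_\ell$ outside level $\ell$, this is a positive number independent of $\delta_\ell$. We may thus assume that
\begin{equation}\label{eq:aj}
a_j\ge\theta\delta_\ell^{m-1/2},\qquad j\in G_\ell .
\end{equation}
Call a success of $v_\ell$ \emph{congested} if all users of $G_\ell$ are non-empty in that slot. In slots $0,\dots,n-1$, let $S_\ell(n)$ count the congested successes of $v_\ell$, and let $S_T(n)$ count all successes of $T$. Put
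\[
W(n)=\frac{S_T(n)}{\rho}+\sum_{\ell=1}^K\frac{S_\ell(n)}{\gamma_\ell}.
\]

\begin{lemma}\label{lem:budget}
Under any queue-aware rule and from any initial state, possibly with infinite queues, $\E W(n)\le n$, and $W(n)\le n+o(n)$ almost surely.
\end{lemma}

\begin{proof}
Fix a slot and condition on the past. Let $F_\ell$ be the event that $\ell$ is the largest index for which $v_\ell$ is non-empty with its coin on. Let $F_0$ be the event that there is no such index. A congested success of $v_\ell$ requires $F_\ell$ and that all coins of $G_\ell$ be off. These coins are independent of $F_\ell$, so it has probability at most $\gamma_\ell\Pr(F_\ell)$. Similarly, $T$ succeeds with probability at most $\rho\Pr(F_0)$.

The increments of $W$ are therefore bounded and have conditional mean at most $\sum_{\ell=0}^K\Pr(F_\ell)=1$. This gives the first claim. The second follows from the strong law for martingales with bounded increments.
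\end{proof}

\subsection{Queue-aware signals}
\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Signal $T$ whenever, for some $\ell$, the victim $v_\ell$ is non-empty and some user of $G_\ell\setminus\{T\}$ is empty.

\emph{Signals are rare.} Fix $\ell$ and $j\in G_\ell\setminus\{T\}$. Call a slot bad if $Q_v>0$ and $Q_j=0$ at its beginning, and let $Z(n)$ count the bad slots before $n$. A bad slot in which $j$ receives a packet is followed by a slot that is not bad. By the martingale strong law, this happens $a_jZ(n)+o(n)$ times.

A slot that is not bad is followed by a bad one only if $v$ receives a packet, or $j$ succeeds while $v$ is non-empty. The latter requires the coin of $v$ to be off. Hence, almost surely,
\[
a_jZ(n)\le(\lambda_v+\delta)n+o(n)\le2\delta n+o(n).
\]
By \eqref{eq:aj}, $Z(n)\le2\theta^{-1}\delta^{1/2}n+o(n)$. Sum over $j$ and $\ell$. For small $\delta_1,\dots,\delta_K$, at most $K\eta n+o(n)$ signals occur in $n$ slots. This holds from any initial state, including one with $Q_T=\infty$. Since $\theta\lambda_T>1/(K+1)$, the deleted fraction is asymptotically at most $K(K+1)\eta\le\zeta$.

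\emph{The queue of $T$ grows.} Start with $Q_T=\infty$ and all other queues empty. Every signal is then effective, so every success of a victim is congested. Let $X(n)$ be the number of arrivals at $T$ before slot $n$, minus its successes and deletions.

Let $k\le n$ be the last time at which all victims are empty. All packets that reached the victims before time $k$ have left, so $S_\ell(k)=\theta\lambda_{v_\ell}k+o(n)$. Here and below we use that an error of size $o(k)$ is $o(n)$ uniformly over $k\le n$. Since $\lambda_{v_\ell}/\gamma_\ell\ge\rho^3$, Lemma \ref{lem:budget} gives
\[
S_T(k)\le\rho(1-K\theta\rho^3)k+o(n).
\]
Up to time $k$, the arrivals at $T$ thus exceed its successes by at least
\[
(\theta\rho^3+K\theta\rho^4-\rho)k-o(n)\ge\varepsilon k-o(n),
\]
by \eqref{eq:const}. In slots $k+1,\dots,n-1$ some victim is non-empty, so $T$ can succeed only if the coin of some victim is off. This happens in at most $K\eta(n-k)+o(n)$ of these slots. Subtracting the deletions, we obtain
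\[
X(n)\ge\varepsilon k+(\theta\rho^3-K\eta)(n-k)-K\eta n-o(n)
\ge\Big(\min\Big\{\varepsilon,\frac1{K+1}\Big\}-2K\eta\Big)n-o(n).
\]
By \eqref{eq:const}, $X(n)\to\infty$ almost surely. So for some integer $x$, with positive probability, $x+X(n)\ge1$ for all $n$.

On this event, the network started with $x$ packets at $T$ and none elsewhere evolves in the same way, and never empties. That initial state is reachable from the empty state, since $T$ may receive $x$ packets while its coin stays off and nothing else arrives. The empty state is therefore transient. Lemma \ref{lem:stable} completes the proof.
\end{proof}

\subsection{Blind signals}
\begin{proof}[Proof of Theorem \ref{thm:lower}(b) and (c)]
Set $s_J=1$ and $s_i=0$ for $i\ne J$. Only packets of $J$ are deleted, so the deleted fraction is asymptotically at most $\lambda_J/\lambda_T\le K(K+1)\eta\le\zeta$.

\emph{Almost all successes of a victim are congested.} Fix $\ell$ and a slot, which we call slot $0$. Condition on the past and on a batch being generated for $v$ in this slot, before thinning. Tag the packets of this batch that survive thinning. We claim that the expected number of tagged packets that leave by a non-congested success is at most $\eta M$.

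Let $\sigma\ge0$ be the first slot in which an $\ell$-burst is generated. In case (b), $\sigma=0$. In case (c), $\E\sigma\le\delta^{-1.65}=o(M)$. Put $B'=\lfloor\theta B/2\rfloor$ and $n_0=\sigma+B'+1$. The inputs after the stopping time $\sigma$ are again i.i.d.

For $j\in G$, let $E_j$ be the event that, in a given slot, all coins of $(G\cup\{v\})\setminus\{j\}$ are off. Since $\delta\le\bar\alpha_j$, we have $\Pr(E_j)\le\gamma$. For $n\ge n_0$, let $Y_j(n)$ be the number of occurrences of $E_j$ in slots $n_0,\dots,n$, minus the number of slots among $n_0,\dots,n-1$ in which $j$ receives a packet. Consider three events.
\begin{enumerate}
\item At least $B'$ packets of the burst survive thinning.
\item Every $j\in G$ receives a packet in slots $\sigma+1,\dots,\sigma+B'$.
\item $Y_j(n)\le0$ for all $j\in G$ and $n\ge n_0$.
\end{enumerate}
The first has probability tending to $1$, because $B\to\infty$. So does the second, because by \eqref{eq:aj} the product $a_jB'$ is at least of order $\delta^{-0.1}$. For the third, put $z=a_j/\gamma\ge\theta\delta^{-1/2}$, which exceeds $1$ for small $\delta$. The increments of $Y_j$ are i.i.d., and
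\[
\E z^{Y_j(n+1)-Y_j(n)}\le\big(1+\gamma(z-1)\big)\big(1-a_j(1-z^{-1})\big)=1-(a_j-\gamma)^2\le1 .
\]
Thus $z^{Y_j(n)}$ is a positive supermartingale with initial mean at most $2$. The maximal inequality gives $\Pr(\sup_nY_j(n)\ge1)\le2/z\to0$.

Suppose that all three events occur. Then $J$ is non-empty in slots $\sigma+1,\dots,\sigma+B'$, so nobody transmits in them, and all of $G$ is non-empty at time $n_0$. While $v$ and all of $G$ are non-empty, a success of $j\in G$ requires $E_j$. By induction, $Q_j(n+1)\ge1-Y_j(n)\ge1$ for all $j\in G$ and $n\ge n_0$, as long as a tagged packet remains at $v$. Hence a tagged packet can leave by a non-congested success only in slots $1,\dots,\sigma$. The expected number of non-congested tagged departures is therefore at most $\E\sigma+o(M)=o(M)$, which proves the claim.

\emph{The channel is overloaded.} Start the network empty and suppose that it is stable. Then $Q(n)/n\to0$ in probability. For each $i\ne J$, the expected number of successes in $n$ slots is thus $\theta\lambda_in+o(n)$. Batches are generated for $v_\ell$ at rate $\lambda_{v_\ell}/M_\ell$, so the claim gives
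\[
\E S_\ell(n)\ge(\theta-\eta)\lambda_{v_\ell}n-o(n).
\]
By \eqref{eq:const}, $\eta\le\varepsilon\theta$. Lemma \ref{lem:budget} now yields
\[
1\ge\theta\rho^2+K(\theta-\eta)\rho^3\ge(K+1)\theta\rho^4>1,
\]
a contradiction. Lemma \ref{lem:stable} completes the proof.
\end{proof}

For three users, blind signals attain the bound without batches or dependence, if they may delete a constant fraction of the packets.

\begin{theorem}[Three Users]\label{thm:three}
For every $\theta\in(\frac12,1]$, there is a three-user network with independent Bernoulli arrivals that is stable without signals, but whose $\theta$-thinning is unstable under blind signals at one user.
\end{theorem}

\begin{proof}
Take the network of case (a) with $K=1$, and lower the helper's arrival rate to $\lambda_v=\rho^2(1-\delta)\delta\varepsilon$. The proof of Lemma \ref{lem:stable} gave $U=\emptyset$, so the new network is stable by Lemma \ref{lem:loynes}. Since $2\theta\rho^4>1$, for small $\delta$ we can choose $s$ with
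\[
1-\theta\rho^2<s<\theta\rho^3-\delta^2 .
\]
Thin by $\theta$ and signal $T$ with probability $s$. While all queues are non-empty, the victim and the helper each lose a packet with probability $(1-s)(1-\delta)\delta\varepsilon<\theta\lambda_v$. User $T$ loses one with probability at most $s+\delta^2<\theta\lambda_T$.

In the interior of the orthant, $Q(n)$ is thus a random walk with positive drift in every coordinate. From a sufficiently large state it avoids the boundary forever with positive probability. Such a state is reachable from the empty state, which is therefore transient.
\end{proof}

\begin{corollary}[Loss Factors]\label{cor}
For every $N$,
\[
L(N)=\lceil N/2\rceil,\qquad \lfloor N/2\rfloor\le L_{\rm b}(N)\le\lceil N/2\rceil .
\]
The value of $L(N)$ is unchanged if arrivals must be independent Bernoulli. For blind signals, the loss factor is at least $\lfloor(N+1)/3\rfloor$ if arrivals must be independent, and equals $2$ for $N=3,4$ even if they must be independent Bernoulli.
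\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. For the lower bounds, let $\theta$ decrease to its limit in Theorems \ref{thm:lower} and \ref{thm:three}, adding users without traffic where necessary.
\end{proof}

\section{A Numerical Example}\label{sec:num}
The extremal networks have widely separated rates, but destabilization also occurs at moderate values. Take independent Bernoulli arrivals and
\[
\alpha=(0.9,\,0.9,\,0.5),\qquad\lambda=(0.036,\,0.036,\,0.26).
\]

\emph{The network is stable without signals.} Apply Lemma \ref{lem:loynes} with $U_0=\emptyset$. An infinite queue at user $1$ or $2$ would be served at rate at least $0.045>0.036$, so $1,2\notin U$. Suppose that $3\in U$, and let $P_k$ be the probability that exactly $k$ of the users $1,2$ are non-empty. Conservation of flow gives $0.45P_1+0.09P_2=0.072$, that is, $P_0=0.2+4P_1$. The balance equation for the state in which both are empty gives $P_0\le0.964^2(P_0+0.45P_1)$, so $P_1\ge0.16P_0$. Hence $P_0\ge5/9$ and $d_3\ge5/18>0.26$, a contradiction.

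\emph{It is unstable with $s_3=1/4$ and $s_1=s_2=0$.} While all queues are non-empty, their removal rates are $(0.03375,\,0.03375,\,0.25375)$. Each is below the corresponding arrival rate, so the chain is transient, as in Theorem \ref{thm:three}.

\section{Conclusions and Future Directions}\label{sec:con}
Negative signals never reduce the stable load of a two-user random access G-network, but this property does not extend to three users. For queue-aware signals, the worst-case loss factor is exactly $\lceil N/2\rceil$. For the blind signals and general arrivals of \cite{DP}, the same value is exact when $N$ is even or $N=3$.

Three questions about blind signals remain open. For odd $N\ge5$, our bounds differ by one. For independent batch arrivals, the loss is linear in $N$, but the constant is only known to lie between $1/3$ and $1/2$. For independent Bernoulli arrivals, we do not know whether the loss factor ever exceeds $2$.

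\appendix
\section{Proof of Lemma \ref{lem:loynes}}\label{app}
Without signals, the one-slot update is monotone in the state and in the arrivals. To see this, let $x\le x'$ and use the same coins. If $x_i<x_i'$, one departure cannot reverse the order. If $x_i=x_i'$ and $i$ succeeds from $x'$, it also succeeds from $x$.

Let $Q^{(k)}$ start at time $-k$ with infinite queues on $U_0$ and empty queues elsewhere. By monotonicity, $Q^{(k)}(n)$ increases with $k$ to a limit $Q^*(n)$, which is a fixed function of the inputs before slot $n$. The set of non-empty users in $Q^{(k)}(n)$ is eventually constant in $k$, so $Q^*$ obeys the dynamics. The event $\{Q_i^*(0)=\infty\}$ is shift invariant, and hence has probability $0$ or $1$. This defines $U$.

Let $i\notin U_0$, and let $d_i^{(k)}$ be the probability that $i$ succeeds in slot $0$ in $Q^{(k)}$. Since $Q^{(k)}(1)$ has the same law as $Q^{(k+1)}(0)$,
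\[
\lambda_i-d_i^{(k)}=\E Q_i^{(k+1)}(0)-\E Q_i^{(k)}(0)\ge0 .
\]
Letting $k\to\infty$ gives $d_i\le\lambda_i$. If $i\notin U$, then $(Q_i^*(n)-Q_i^*(0))/n$ tends to $\lambda_i-d_i$ by the ergodic theorem, and to $0$ in probability by stationarity. Thus $d_i=\lambda_i$.

If $U=\emptyset$, the law of $Q^*(0)$ is a stationary distribution on $\mathbb{Z}_+^N$. Also $\sum_i\lambda_i=\sum_id_i<1$, because all coins may be off, so $\Pr(A(0)=0)>0$. The empty state is then reachable from every state. It has positive stationary mass and is therefore positive recurrent. Finally, thinning arrivals can only decrease $Q^*$, so $U$ remains empty. \qed

\end{document}
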